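# Learning Linear Threshold Functions on the Boolean Cube from $\widetilde O(\sqrt n/\epsilon)$ Quantum Examples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Krivcenko, Nguyen and de Wolf showed that quantum examples give a polynomial speedup for learning homogeneous linear threshold functions (LTFs) under the Gaussian distribution. Their algorithm relies on rotational symmetry. We ask whether the speedup survives on $\{-1,1\}^n$, where that symmetry is absent and the function does not determine its weights. It does, for arbitrary weights and thresholds.

1. Every LTF can be learned to error $\epsilon$ from $\widetilde O(\sqrt n/\epsilon)$ uniform quantum examples, or from $\widetilde O(n^{1/4}/\sqrt\epsilon)$ calls to a unitary that prepares them and to its inverse. If only $k$ weights are nonzero, then $k$ replaces $n$ outside the logarithms. The bounds extend to known subgaussian product distributions on a grid.
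2. Both bounds are optimal up to polylogarithmic factors, even for exponentially small $\epsilon$. The first is also optimal for non-adaptive quantum membership queries. Classical learners need $\Omega(n/\epsilon)$ examples.
3. For fixed $\epsilon$, there is a polynomial-time learner that uses $O(\sqrt n\log n)$ uniform quantum examples and only one- and two-qubit measurements.

## 1 Introduction

### 1.1 Linear threshold functions and quantum examples

An LTF is a function $f(x)=\operatorname{sign}(w\cdot x-\theta)$ with $w\in\mathbb R^n$ and $\theta\in\mathbb R$. It is *$k$-sparse* if $w$ has at most $k$ nonzero entries. To *learn $f$ to error $\epsilon$* under a distribution $\mathcal D$ is to output, with probability at least $2/3$, a classical hypothesis $h$ with $\Pr_{x\sim\mathcal D}[h(x)\ne f(x)]\le\epsilon$.

A *quantum example* [BJ99] is a copy of the state
$$|\psi_f\rangle=\sum_x\sqrt{\mathcal D(x)}\,|x\rangle\,|(1-f(x))/2\rangle .$$
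An *example oracle* is a unitary that maps $|0\rangle$ to $|\psi_f\rangle$. Its inverse may also be called, and each application of either counts as one call.

Classically, $O(n/\epsilon)$ examples suffice for LTFs under any distribution [Han16]. For worst-case distributions, quantum examples save only a constant factor [AW18]. An example oracle lowers the cost to $\widetilde O(n/\sqrt\epsilon)$ [SSG24], an improvement that requires the inverse [IYM26]. All these bounds are linear in $n$. For $k$-sparse targets under the uniform distribution, Fourier sampling finds the influential variables from $\widetilde O(k/\epsilon)$ examples [AS07].

We know of two earlier results with sublinear cost, both for highly symmetric targets. Montanaro and Shao [MS22] find the support of a hidden $k$-bit Majority with $\widetilde O(k^{1/4})$ calls, using Fourier sampling and amplitude amplification. Krivcenko, Nguyen and de Wolf [KNW26] prove that $\Theta(n^{1/4}/\sqrt\epsilon)$ calls are necessary and sufficient for homogeneous LTFs under the Gaussian distribution. They also give logarithmic membership-query algorithms for LTFs on $\mathbb R^n$ and for hidden Majorities on the cube.

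This leaves out the original setting of quantum examples, the uniform distribution on the cube. *How many uniform quantum examples does an arbitrary LTF require?*

The Gaussian algorithm uses the fact that the degree-$d$ Hermite component of $f$ encodes $|w\rangle^{\otimes d}$. The Fourier levels of a Boolean LTF have no such form. Nor is estimating $w$ in Euclidean norm the right goal. For Majority on an even number of bits, an arbitrarily small change of weights can alter a $\Theta(1/\sqrt n)$ fraction of the values.

### 1.2 Overview of our results

We answer the question up to polylogarithmic factors, in both access models.

| Access to an LTF on $\{-1,1\}^n$ | Earlier upper bound | Upper bound (Theorem 1.1) | Lower bound (Theorem 1.2) |
|---|---|---|---|
| Classical examples | $O(n/\epsilon)$ | | $\Omega(n/\epsilon)$ |
| Quantum examples | $O(n/\epsilon)$ | $\widetilde O(\sqrt n/\epsilon)$ | $\Omega(\sqrt n/\epsilon)$ |
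| Example oracle | $\widetilde O(n/\sqrt\epsilon)$ | $\widetilde O(n^{1/4}/\sqrt\epsilon)$ | $\Omega(n^{1/4}/\sqrt\epsilon)$ |

*Table 1. Learning under the uniform distribution. The notation $\widetilde O$ hides factors polylogarithmic in $n/\epsilon$.*

### 1.3 Learning general LTFs from quantum examples

Fix a constant $\kappa$. Call a product distribution *admissible with range $M$* if each coordinate is a non-constant integer variable in $[-M,M]$ and, after normalization to mean $0$ and variance $1$, satisfies $\mathbf E\,e^{tx_i}\le e^{\kappa^2t^2/2}$ for all $t$. The uniform distribution on the cube is admissible with $\kappa=M=1$.

**The Algorithm.** We divide the coordinates into blocks of polylogarithmic size. For each block we seek a partition of its possible values into few *cells*, such that resampling every block inside its cell rarely changes $f$.

Suppose that the current cells do not have this property. Because $f$ is an LTF, the effects of the blocks add up in $\ell_2$ norm. So resampling some single block changes $f$ with probability about $\epsilon/\sqrt k$ or more. Projecting onto this event leaves the other registers in a superposition over a thin slab parallel to the unknown hyperplane. Polylogarithmically many copies of this *slab state* let us improve the cells of almost all other blocks at once, since those blocks occupy disjoint registers. Better cells give thinner slabs, and the process soon ends.

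We repeat this for polylogarithmically many divisions into blocks, chosen by a matrix potential. The resulting cells determine a quasi-polynomial list of hypotheses, one of which is accurate. Selecting a good hypothesis from the list is cheap.

**Theorem 1.1 (Learning general LTFs).** *Let $\mathcal D$ be a known admissible distribution with range $M$, let $1\le k\le n$, and let $0<\epsilon\le1/2$. Every $k$-sparse LTF can be learned to error $\epsilon$ under $\mathcal D$, with an LTF as the hypothesis, from*
$$\frac{\sqrt k}{\epsilon}\operatorname{polylog}\frac{nM}{\epsilon}\ \text{ quantum examples,}\qquad\text{or from}\qquad\frac{k^{1/4}}{\sqrt\epsilon}\operatorname{polylog}\frac{nM}{\epsilon}\ \text{ oracle calls.}$$

The discretized Gaussian of [KNW26] is admissible too. So, up to logarithms, their query bound extends to nonzero thresholds, a case they left open. Theorem 1.1 bounds only examples and calls. Its algorithm is not time-efficient, and the exponent of the logarithm is large.

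Several ingredients are adapted from earlier work. Our cells resemble the rounding of monotone branching programs in [MZ13]. Lemma 3.1 is a form of outlier removal [BFKV98, DV04]. Section 3.5 uses a variant of matrix multiplicative weights [AK16]. The final selection is weighted majority [LW94], with counterexamples found by amplitude amplification as in [SSG24].

**Matching Lower Bound.** We apply the combination of Assouad's method and the hybrid argument from [KNW26] to signed Majorities placed on a small subcube.

**Theorem 1.2 (Lower bounds).** *Let $14\le k\le n$ and $2^{-k/2}\le\epsilon\le1/128$. Learning $k$-sparse LTFs to error $\epsilon$ under the uniform distribution on $\{-1,1\}^n$, with arbitrary hypotheses, requires*

- *$\Omega(\sqrt k/\epsilon)$ quantum examples or non-adaptive quantum membership queries;*
- *$\Omega(k^{1/4}/\sqrt\epsilon)$ calls to an example oracle;*
- *$\Omega(k/\epsilon)$ classical examples.*

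### 1.4 Learning in polynomial time

If the dependence on $\epsilon$ may be worse, it suffices to estimate the Fourier coefficients of degree at most one and apply the reconstruction algorithm of [DDFS14]. Fourier sampling gives their magnitudes, and Bell measurements give their relative signs.

**Theorem 1.3 (Time-efficient learning).** *Every LTF on $\{-1,1\}^n$, $n\ge2$, can be learned to error $\epsilon$ from $\sqrt n\log n\cdot2^{O(\log^3(1/\epsilon))}$ uniform quantum examples in time $\operatorname{poly}(n)\,2^{O(\log^3(1/\epsilon))}$. Each example is measured separately, with one- and two-qubit measurements.*

## 2 Preliminaries

### 2.1 Basic notation

Constants may depend on $\kappa$. Since coordinatewise affine maps preserve LTFs, $x$ denotes the normalized vector. Thus $\mathbf Ex=0$ and $\mathbf Exx^{\mathsf T}=I$. For $J\subseteq[n]$, let $\Omega_J$ be the support of $x_J$. We identify a function $g$ with the vector $\sum_x\sqrt{\mathcal D(x)}g(x)|x\rangle$, so that $\|g\|^2=\mathbf Eg^2$.

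Let $L=\max\{L_0,\lceil\log_2(nM/\epsilon)\rceil\}$ for a sufficiently large constant $L_0$. We write $\operatorname{polylog}$ for a quantity bounded by a fixed power of $L$. The block size $m$ is the least power of two with $m\ge L^{10}$. The other parameters are
$$\alpha=m^{-4},\quad\beta=2m,\quad r=m^9,\quad R=L^5,\quad\nu=2^{-10L},$$
$$\epsilon_0=\frac{\epsilon}{L^2},\qquad\epsilon_1=\frac{\epsilon}{3200},\qquad\gamma=\frac{\epsilon_0}{2m^4\sqrt{kL}},\qquad K=\Big\lceil\frac{64r}{\gamma}\Big\rceil .$$
Then $\gamma\ge2^{-2L}$ and $\log K=O(L)$. By adding irrelevant uniform bits, we may assume that $n$ is a power of two with $m\le n\le2^L$.

### 2.2 Probabilistic tools

Below, $s$ is a uniformly random sign vector.

- **Littlewood–Offord** [Erd45]. If $N\ge1$ entries of $a$ have magnitude at least $a_0>0$, then $a\cdot s$ lies in a given interval of length $\ell$ with probability $O((1+\ell/a_0)/\sqrt N)$.
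- **Khintchine and Poincaré** [OD14]. We have $\mathbf E|a\cdot s|\ge\|a\|/\sqrt2$. Put $\operatorname{Inf}_j(\varphi)=\frac14\mathbf E(\varphi(s)-\varphi(s^{(j)}))^2$, where $s^{(j)}$ has its $j$th sign flipped. Then $\operatorname{Var}\varphi\le\sum_j\operatorname{Inf}_j(\varphi)$. For an LTF $\varphi$ with weights $a$, we have $\mathbf E[\varphi s_j]=\operatorname{sign}(a_j)\operatorname{Inf}_j(\varphi)$.
- **Rosenthal** [JSZ85]. For independent centered $Y_j$ and $p\ge2$,
$$\Big\|\sum_jY_j\Big\|_p\le Cp\Big(\Big\|\sum_jY_j\Big\|_2+\Big(\sum_j\|Y_j\|_p^p\Big)^{1/p}\Big).$$
- **Covering** [Hau95]. Under any distribution on $\mathbb R^d$, and for $\eta\le1/2$, there are $(1/\eta)^{O(d+1)}$ halfspaces such that every halfspace is within error $\eta$ of one of them.
- **Level-one inequality.** Every event $A$ satisfies $\|\mathbf E[x\mid A]\|^2\le2\kappa^2\ln(1/\Pr[A])$. Indeed, for a unit vector $v$, Jensen's inequality gives $e^{t\,\mathbf E[v\cdot x\mid A]}\le e^{\kappa^2t^2/2}/\Pr[A]$, and we optimize over $t$.

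We also use the subgaussian moment bound $\|v\cdot x\|_p=O(\sqrt p\,\|v\|)$.

### 2.3 Quantum subroutines

The main algorithm accesses the target only through the following procedure.

**Lemma 2.1 (Filtering).** *Let $\phi$ be $\psi_f$ or $f$, let $F$ be a known linear map of norm at most $1$, and let $0<\tau<1$. There is a procedure $\mathrm{Filter}(F,\tau)$ that either returns the exact state $F\phi/\|F\phi\|$ or reports "light". Except with probability $\nu$, it returns the state if $\|F\phi\|^2\ge\tau$ and reports "light" if $\|F\phi\|^2<\tau/2$. It uses $O(L/\tau)$ examples or $O(L/\sqrt\tau)$ oracle calls.*

*Proof.* Projecting the label of $\psi_f$ onto $|-\rangle$ gives $f/\sqrt2$, so it suffices to treat $\psi_f$. Dilate $F$ to a unitary with a success flag. Estimate the success probability. If it is large enough, repeat until the measured flag indicates success, within the stated budget. With an oracle, use amplitude estimation and amplification [BHMT02] for these two steps. ∎

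**Theorem 2.2 (Shadow tomography [Aar18]).** *Given $N$ known projectors on $\mathbb C^d$, their expectations in an unknown mixed state can all be estimated to within $\eta$, with failure probability $\nu$, from $\operatorname{poly}(\log N,\log d,1/\eta,\log(1/\nu))$ copies.*

We make at most $n\operatorname{polylog}$ calls to subroutines that fail with probability at most $\nu$. The analysis assumes that none of them fails. The algorithm aborts if it exceeds its budget.

## 3 Learning general LTFs from quantum examples

The support of $\mathcal D$ is finite, so we may move $\theta$ until $w\cdot x\ne\theta$ on the support. For the analysis, scale $(w,\theta)$ so that
$$\Pr[|w\cdot x-\theta|<1]\le\epsilon_1\le\Pr[|w\cdot x-\theta|\le1].\tag{1}$$
In Sections 3.1–3.4 we fix a division of $[n]$ into blocks of size $m$.

### 3.1 Cells, leaks and widths

Let each block $J$ carry a partition of $\Omega_J$ into cells. A *resampled pair* $(x_J,y_J)$ is obtained by drawing $x_J$ from $\mathcal D$ and then drawing $y_J$ from $\mathcal D$ conditioned on the cell of $x_J$. This pair is exchangeable. Averaging over cells is an orthogonal projector $\Pi_J$ that acts only on register $J$.

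For a set $\mathcal A$ of blocks, put $\Pi_{\mathcal A}=\prod_{J\in\mathcal A}\Pi_J$. The *leak* of a function $g$ is
$$e_{\mathcal A}(g)=\|(I-\Pi_{\mathcal A})g\|^2=\tfrac12\mathbf E(g(x)-g(y))^2,$$
where $y$ arises from $x$ by resampling the blocks in $\mathcal A$. The definition also applies when $g$ has further independent arguments. The leak is nondecreasing in $\mathcal A$, and refining partitions cannot increase it. We abbreviate $e_{\mathcal A}=e_{\mathcal A}(f)=2\Pr[f(x)\ne f(y)]$ and $e_J=e_{\{J\}}$.

The *width* $\rho_J(v)$ is the maximum of $|v\cdot(x_J-y_J)|$ over pairs in a common cell. A partition is *tight* if every $v\in\mathbb R^J$ with $\rho_J(v)>0$ satisfies
$$\Pr\big[|v\cdot(x_J-y_J)|>\rho_J(v)/(2\beta)\big]>\alpha.\tag{2}$$
Tightness says that the width is never caused by very rare moves. The learner can enforce it without knowing $w$.

**Lemma 3.1 (Tightening).** *Every partition can be made tight by turning points of total mass at most $1/m$ into singleton cells.*

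*Proof.* Suppose that (2) fails for $v$, and write $\rho=\rho_J(v)$. By averaging, we can choose a center in each cell so that the points at $v$-distance more than $\rho/(2\beta)$ from their center have total mass at most $\alpha$. Make these points singletons. The new width in direction $v$ is at most $\rho/\beta$. Repeat until the partition is tight.

To count the steps, let $Z$ be the convex hull of all differences of points in a common cell, and let $d\le m$ be its dimension. The body $Z$ is symmetric, so its largest section by a level set of $v$ is the central one. It contains two cones over this section, reaching $v\cdot z=\pm\rho$. Hence the part with $|v\cdot z|\le\rho/\beta$ has at most a $d/\beta\le1/2$ fraction of its volume. Each step therefore lowers the dimension of $Z$ or at least halves its volume.

In the original integer coordinates, the $d$-dimensional volume lies between $1/d!$ and $(4M\sqrt m)^d$. There are thus $O(m^2\log(mM))\le m^3$ steps, and $m^3\alpha=1/m$. ∎

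From now on, $\rho_J$ means $\rho_J(w_J)$.

**Random subcubes.** Let $\mathcal A$ be a set of blocks with tight partitions. Let $\omega$ consist of independent resampled pairs $(x_J^+,x_J^-)$ for $J\in\mathcal A$, together with random values of all other variables. For $s\in\{-1,1\}^{\mathcal A}$, let $x(s)$ use $x_J^{s_J}$ in block $J$, and put $g_\omega(s)=g(x(s))$. Each $x(s)$ has distribution $\mathcal D$, and
$$w\cdot x(s)=c(\omega)+\sum_{J\in\mathcal A}a_Js_J,\qquad a_J=\tfrac12w_J\cdot(x_J^+-x_J^-),\qquad|a_J|\le\rho_J/2 .$$
Call $J$ *active* if $|a_J|>\rho_J/(4\beta)$. By (2), blocks of positive width are active independently, each with probability greater than $\alpha$. Flipping $s_J$ resamples $J$, and negating $s$ resamples $\mathcal A$. Therefore
$$\mathbf E_\omega\operatorname{Inf}_J(g_\omega)=\tfrac12e_J(g),\qquad e_{\mathcal A}(g)\le2\,\mathbf E_\omega\operatorname{Var}g_\omega.\tag{3}$$

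The next lemma is the source of the square root in Theorem 1.1.

**Lemma 3.2 (Leaks add in $\ell_2$).** *For tight partitions, $e_{\mathcal A}\le m^4\big(\sum_{J\in\mathcal A}e_J^2\big)^{1/2}+\nu$.*

*Proof.* Fix $\omega$ with $a\ne0$, and let $p\le1/2$ be the probability of the rarer value of $f_\omega$. That value is taken on a tail of the symmetric variable $a\cdot s$. The mean of $|a\cdot s|$ on such a tail is at least $\mathbf E|a\cdot s|$. Hence
$$\sum_J|a_J|\operatorname{Inf}_J(f_\omega)=\mathbf E[f_\omega(s)\,a\cdot s]\ge2p\,\mathbf E|a\cdot s|\ge\tfrac13\|a\|\operatorname{Var}f_\omega.\tag{4}$$

Number the blocks of positive width so that $\rho_1\ge\rho_2\ge\cdots$. By Chernoff and union bounds, except with probability $\nu/2$, at least $\alpha j/2$ of the first $j$ blocks are active for every $j\ge100L/\alpha$. For these $j$ we then have $\|a\|\ge\sqrt{\alpha j/2}\,\rho_j/(4\beta)$, and so
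$$|a_j|\le6m^3\|a\|/\sqrt j .$$
For smaller $j$ this inequality is trivial. Substituting it in (4) and using (3) gives $e_{\mathcal A}\le18m^3\sum_je_j/\sqrt j+\nu$. Now apply Cauchy–Schwarz with $\sum_{j\le n}1/j\le L$. ∎

### 3.2 Finding a leaky block

With examples, all the $e_J$ can be estimated simultaneously. Amplitude amplification needs a single event to amplify, so we isolate one block by subsampling.

**Lemma 3.3.** *Let the blocks in $\mathcal A$ have tight partitions. There is a procedure $\mathrm{Find}(\mathcal A)$ that returns either "none" or a block $J\in\mathcal A$ with $e_J\ge\gamma/2$. If $e_{\mathcal A}\ge\epsilon_0$, it returns a block except with probability $\nu$. It makes $\operatorname{polylog}$ calls to $\mathrm{Filter}(\cdot,\gamma)$.*

*Proof.* Put $Q=32m^8L$. For each $p\in\{2^{-1},\dots,2^{-2L}\}$, run the following trial $QL^2$ times.

1. Form $\mathcal B\subseteq\mathcal A$ by including each block independently with probability $p$.
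2. Run $\mathrm{Filter}(I-\Pi_{\mathcal B},\gamma)$ on $f$. If it returns a state, measure the commuting projectors $\Pi_J$, $J\in\mathcal B$. At least one of them gives the outcome $I-\Pi_J$. Pick such a $J$.
3. Return $J$ if $\mathrm{Filter}(I-\Pi_J,\gamma)$ returns a state.

If no trial returns a block, report "none". Step 3 ensures that a returned block has $e_J\ge\gamma/2$.

Suppose that $e_{\mathcal A}\ge\epsilon_0$, and let $e=(e_J)_{J\in\mathcal A}$. Lemma 3.2 gives $\|e\|\ge\epsilon_0/(2m^4)$. At most $k$ entries of $e$ are nonzero. So, for some $j\le k$, the $j$th largest entry $e_*$ satisfies $je_*^2\ge\|e\|^2/L$. In particular $e_*\ge\gamma$.

Consider the value of $p$ in $(1/(2Qj),1/(Qj)]$. For each of the $j$ blocks $J$ with the largest leaks, consider the event
$$J\in\mathcal B,\qquad\sum_{J'\in\mathcal B\setminus\{J\}}e_{J'}^2\le2p\|e\|^2 .$$
By independence and Markov's inequality, it has probability at least $p/2$. Since $2p\|e\|^2\le e_*^2/(16m^8)$, these $j$ events are disjoint. One of them therefore occurs with probability at least $1/(4Q)$.

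On that event, $e_{\mathcal B}\ge e_J\ge e_*$, while Lemma 3.2 gives $e_{\mathcal B\setminus\{J\}}\le e_*/4+\nu\le e_*/2$. In Step 2, some block $J'\ne J$ gives the outcome $I-\Pi_{J'}$ with probability $e_{\mathcal B\setminus\{J\}}/e_{\mathcal B}\le1/2$. Otherwise $J$ is picked and returned. Each trial with this $p$ thus succeeds with probability at least $1/(8Q)$. ∎

### 3.3 Slab states

A *probe* is a block $P$ together with a tight partition for which $e_P\ge\gamma/2$. Its *slab function* is
$$b_P(x_P,y_P,z)=\tfrac12\big(f(x_P,z)-f(y_P,z)\big).$$
Here $(x_P,y_P)$ is a resampled pair and $z$ contains the remaining coordinates. The map $f\mapsto b_P$ is a known linear contraction, and $\|b_P\|^2=e_P/2\ge\gamma/4$. One call to $\mathrm{Filter}(\cdot,\gamma/4)$ therefore prepares the *slab state* $b_P/\|b_P\|$.

For fixed $(x_P,y_P)$, the function $b_P$ is, up to a sign, the indicator that $w_{[n]\setminus P}\cdot z$ lies in an interval of length at most $\rho_P$.

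Say that the partition of a block $J\ne P$ *passes* $P$ if $e_J(b_P)\le\|b_P\|^2/(4r)$. Call a partition *coarse* if it consists of at most $2K$ cells together with singletons of total mass at most $1/m$.

**Lemma 3.4 (Improving all blocks at once).** *Given $\operatorname{polylog}$ probes, we can find for every other block a tight, coarse partition that passes all the probes. This takes $\operatorname{polylog}$ slab states in total.*

*Proof.* Consider the orders on $\Omega_J$ induced by linear forms that are injective on $\Omega_J$. They correspond to the regions of an arrangement of at most $|\Omega_J|^2$ hyperplanes in $\mathbb R^m$, so there are $2^{O(m^2L)}$ of them. Cut each order into at most $2K$ consecutive cells, each of which is a single point or has mass at most $1/K$. These partitions are the candidates for $J$.

One of the orders sorts $\Omega_J$ by $w_J\cdot x_J$, with ties broken by a small perturbation. When all other arguments are fixed, $b_P$ is a signed indicator of an interval in this order. It is then non-constant on at most two cells, each of mass at most $1/K$. So, for every probe, this candidate satisfies
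$$e_J(b_P)\le1/K\le\|b_P\|^2/(16r).$$

For any candidate, $e_J(b_P)/\|b_P\|^2$ is the expectation of a known projector on register $J$ of the slab state. Theorem 2.2 estimates these numbers for all candidates, to within $1/(16r)$, from $\operatorname{polylog}$ copies. We run it for every block on the *same* copies. This is valid because operations on other registers do not change the reduced state on the $J$ registers.

Choose a candidate whose estimates are at most $1/(8r)$ for all probes. It passes all of them. Then apply Lemma 3.1, which cannot increase any leak. ∎

**Lemma 3.5 (Passing forces small width).** *Among blocks with tight partitions that pass $P$, fewer than $r$ have $\rho_J>\rho_P/(8\beta)$.*

*Proof.* Suppose that there are $r$ such blocks. Form the random subcube on them, including $(x_P,y_P)$ in $\omega$. Let $p_\omega$ be the fraction of the subcube on which $b_P\ne0$. Then $\mathbf Ep_\omega=\|b_P\|^2$, and the variance of $b_P$ on the subcube is $p_\omega(1-p_\omega)$.

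Except with probability $\nu$, at least $\alpha r/2$ blocks are active. Each of these has $|a_J|>\rho_P/(32\beta^2)$. Littlewood–Offord then gives $p_\omega=O(\beta^2/\sqrt{\alpha r})\le1/4$. Consequently
$$\mathbf E[p_\omega(1-p_\omega)]\ge\tfrac34(\|b_P\|^2-\nu)\ge\tfrac12\|b_P\|^2 .$$
By Poincaré's inequality and (3), the left side is at most $\frac12\sum_Je_J(b_P)\le\frac18\|b_P\|^2$. This is a contradiction. ∎

### 3.4 Making the target stable

**Proposition 3.6.** *For any division into blocks, $\operatorname{polylog}$ calls to $\mathrm{Filter}$ with $\tau\ge\gamma/4$ produce tight partitions with the following properties.*

1. *All but $\operatorname{polylog}$ of the partitions are coarse.*
2. *The leak of $f$ on the set of all blocks is less than $\epsilon_0$.*

*Proof.* Start with no probes, and let $\mathcal A$ contain all blocks. A *stage* has two steps.

- Use Lemma 3.4 to give the blocks in $\mathcal A$ new partitions that pass all existing probes.
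- Call $\mathrm{Find}(\mathcal A)$ up to $r$ times. Remove each returned block from $\mathcal A$ and keep it, with its current partition, as a probe.

Stop as soon as $\mathrm{Find}$ reports "none". At that point $e_{\mathcal A}<\epsilon_0$. Output the current partitions for $\mathcal A$, and the partition into singletons for each removed block. It remains to show that there are only $\operatorname{polylog}$ stages.

Suppose that $N+1$ stages are completed. Let $P_i$ be a probe of least width among those found in stage $i$, and let $W_i>0$ be that width. The $r$ probes found in stage $i+1$ all pass $P_i$. Lemma 3.5 therefore gives
$$W_{i+1}\le W_i/(8\beta).$$

Form the random subcube on $P_1,\dots,P_N$, with their probe partitions. An active block has $W_i/(4\beta)<|a_i|\le W_i/2$. Successive active coefficients thus shrink by a factor of at least $4$. Distinct signings of the active blocks give sums at distance more than $W_N/(3\beta)>2W_{N+1}$ from each other. Hence
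$$\Pr[|w\cdot x-\theta|\le W_{N+1}]\le\mathbf E\,2^{-\#\text{active}}\le(1-\alpha/2)^N .$$
Resampling $P_{N+1}$ changes $f$ with probability at least $\gamma/4$, and it can do so only when $|w\cdot x-\theta|\le W_{N+1}$. So $N\le(2/\alpha)\ln(4/\gamma)=\operatorname{polylog}$. ∎

### 3.5 Choosing the blocks

We apply Proposition 3.6 in $R$ rounds, with a new division each time. Let $\mu_t(x)$ be the conditional expectation of $x$ given all its cells in round $t$, and put $V_t=\mathbf E\,\mu_t\mu_t^{\mathsf T}$. The learner knows $\mu_t$ and $V_t$. The matrix $V_t$ is block diagonal and satisfies $0\preceq V_t\preceq I$, with
$$\mathbf E\big(v\cdot(x-\mu_t(x))\big)^2=v^{\mathsf T}(I-V_t)v .$$
We choose the divisions so that few directions can be retained by the cells of many rounds.

**Lemma 3.7.** *If $0\preceq X\preceq I$, there is a division into blocks of size $m$ whose diagonal submatrices satisfy $\sum_J\|X_{JJ}\|\le3\operatorname{tr}X/m+mL$ in operator norm.*

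*Proof.* Sort the indices so that $X_{11}\ge X_{22}\ge\cdots$. The first $m$ indices form one block, which contributes at most $1$. For $g=m,2m,\dots,n/2$, divide $G=\{g+1,\dots,2g\}$ uniformly at random into $g/m$ blocks.

For a block $J\subseteq G$, the norm $\|X_{JJ}\|$ is at most $X_{gg}$ plus the Frobenius norm of the off-diagonal part of $X_{JJ}$. The first terms sum to $\sum_ggX_{gg}/m\le2\operatorname{tr}X/m$. The expected square of the second term is at most $(m/g)^2\operatorname{tr}(X_{GG}^2)\le(m/g)^2\operatorname{tr}X_{GG}$. The second terms therefore have expected sum at most
$$\sum_G\sqrt{\operatorname{tr}X_{GG}}\le\sqrt{L\operatorname{tr}X}\le\operatorname{tr}X/m+mL/4 .$$
Some division does at least as well as the expectation. ∎

**Proposition 3.8.** *The divisions can be chosen adaptively so that $V_1+\dots+V_R$ has only $\operatorname{polylog}$ eigenvalues greater than $L$.*

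*Proof.* Put $S_t=V_1+\dots+V_t$, with $S_0=0$, and define
$$\Phi_t=\ln\det(I+e^{S_t}/n),\qquad X_t=(nI+e^{S_t})^{-1}e^{S_t}.$$
Then $\Phi_0\le1$, $0\preceq X_t\preceq I$ and $\operatorname{tr}X_t\le\Phi_t$. In round $t+1$, use the division given by Lemma 3.7 for $X_t$.

Consider a block with a coarse partition. By the level-one inequality, its at most $2K$ main cells $A$ contribute to $V_{t+1}$ a positive semidefinite matrix of trace
$$\sum_A\Pr[A]\,\|\mathbf E[x_J\mid A]\|^2=O(\log K)=O(L).$$
Its singletons form a set $E$ of mass at most $1/m$ and contribute $\mathbf E[x_Jx_J^{\mathsf T}\mathbf 1_E]$. By Cauchy–Schwarz and the fourth-moment bound, this matrix has norm $O(m^{-1/2})$. The blocks that are not coarse contain $\operatorname{polylog}$ coordinates in total. Since $m\ge R^2$, we obtain
$$\operatorname{tr}(X_tV_{t+1})\le O(L)\sum_J\|(X_t)_{JJ}\|+O(m^{-1/2})\operatorname{tr}X_t+\operatorname{polylog}\le O(\Phi_t/R)+\operatorname{polylog}.$$

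For symmetric matrices $A$ and $V$, we have $\det(I+e^{A+V})\le\det(I+e^Ae^V)$. To see this, write $\det(I+H)=\sum_j\operatorname{tr}\wedge^jH$ and apply the Golden–Thompson inequality $\operatorname{tr}e^{A'+V'}\le\operatorname{tr}(e^{A'}e^{V'})$ on each exterior power. Take $A=S_t-(\ln n)I$ and $V=V_{t+1}$. Since $0\preceq e^V-I\preceq2V$,
$$\Phi_{t+1}-\Phi_t\le\ln\det\big(I+X_t(e^V-I)\big)\le2\operatorname{tr}(X_tV).$$
Thus $\Phi_{t+1}\le(1+O(1/R))\Phi_t+\operatorname{polylog}$, which gives $\Phi_R=\operatorname{polylog}$. Each eigenvalue of $S_R$ greater than $L\ge\ln n$ contributes at least $\ln2$ to $\Phi_R$. ∎

### 3.6 A short list of hypotheses

We will show that $w$ is within distance $O(\sqrt L)$ of a subspace of polylogarithmic dimension. This alone is insufficient, because much of the probability mass may lie just outside the margin in (1). We therefore evaluate the linear form on conditional means. In a suitable round, this almost eliminates the unknown remainder of $w$.

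**Proposition 3.9.** *From the partitions of the $R$ rounds, one can construct a list $\mathcal H$ of $2^{\operatorname{polylog}}$ Boolean functions, one of which has error at most $\epsilon/100$.*

*Proof.* Call a block *wide* if $\rho_J>1/2$, and *narrow* otherwise.

**Step 1: few blocks are wide, and the narrow blocks have small total variance.** Fix a round. For a set $\mathcal G$ of blocks, let $d_{\mathcal G}=\sum_{J\in\mathcal G}w_J\cdot(y_J-x_J)$, using resampled pairs. Call $\mathcal G$ *strong* if $\Pr[|d_{\mathcal G}|>2]\ge1/16$.

There cannot be $100L$ disjoint strong sets. Their displacements would be independent and symmetric. Except with probability $2(31/32)^{100L}\le\epsilon_1/2$, one would exceed $2$ and another would be below $-2$. If also $|w\cdot x-\theta|\le1$, then resampling one of these two sets changes $f$. So (1) and Proposition 3.6 would give $\epsilon_1\le\epsilon_1/2+50L\epsilon_0$, which is false for large $L$.

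Any $r$ wide blocks form a strong set. Indeed, Littlewood–Offord on their random subcube gives $\Pr[|d_{\mathcal G}|\le2]\le\nu+O(\beta/\sqrt{\alpha r})\le1/2$. There are therefore fewer than $100Lr$ wide blocks.

For a narrow block, put $\sigma_J^2=\frac12\mathbf Ed_{\{J\}}^2\le1/8$. We use the following moment bound. If $Y$ is a sum of independent centered terms bounded by $1/2$, and its variance is $v\ge1/4$, then
$$\mathbf EY^4\le3v^2+v/4\le4v^2.\tag{5}$$
By Paley–Zygmund, $\Pr[Y^2>v/2]\ge1/16$. Thus any set of narrow blocks with $\sum\sigma_J^2\ge4$ is strong. Grouping greedily shows that the narrow blocks satisfy $\sum\sigma_J^2\le500L$.

Now replace the partition of every wide block, in every round, by singletons. Denote the resulting means and matrices by $\tilde\mu_t$ and $\tilde V_t$. The leaks do not increase, and
$$w^{\mathsf T}(I-\tilde V_t)w\le500L\qquad\text{for every }t.\tag{6}$$

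**Step 2: conditional means retain the margin.** Fix $t$ and $x$, and resample all blocks in the modified cells to obtain $y$. The variable $Y=f(x)\,w\cdot(y-\tilde\mu_t(x))$ is a sum of independent centered terms bounded by $1/2$. Let $v$ be its variance.

We claim that $\Pr[Y\le1/2]\ge1/16$. For $v\le1/4$, this follows from Cantelli's inequality. For larger $v$, Hölder's inequality and (5) give $\mathbf E|Y|\ge\sqrt v/2$. Then $\sqrt v/4\le\mathbf E\max(-Y,0)\le\sqrt{v\Pr[Y<0]}$, which proves the claim.

If $f(x)(w\cdot\tilde\mu_t(x)-\theta)<1/2$ and $Y\le1/2$, then $f(y)\ne f(x)$ or $|w\cdot y-\theta|<1$. Averaging over $x$ and using (1), we get
$$\Pr\big[f(x)(w\cdot\tilde\mu_t(x)-\theta)<1/2\big]\le16(\epsilon_0/2+\epsilon_1).\tag{7}$$

**Step 3: removing most of the dimensions.** Put $\tilde S=\sum_t\tilde V_t$. It differs from $S_R$ by a matrix of rank $\operatorname{polylog}$. So the span $U$ of its eigenvectors with eigenvalue greater than $L$ has dimension $\operatorname{polylog}$. Write $w=u+\Delta$ with $u\in U$ and $\Delta\perp U$. The matrix $RI-\tilde S$ is positive semidefinite and preserves $U$. By (6),
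$$(R-L)\|\Delta\|^2\le w^{\mathsf T}(RI-\tilde S)w\le500LR .$$
Hence $\|\Delta\|^2=O(L)$. Since $\Delta^{\mathsf T}\tilde S\Delta\le L\|\Delta\|^2$, some round $t$ has $\Delta^{\mathsf T}\tilde V_t\Delta=O(L^{-3})$.

In that round, call a block *heavy* if $\|\Delta_J\|>L^{-2}$. There are $O(L^5)$ heavy blocks. Obtain $\Delta'$ from $\Delta$ by setting it to zero on these blocks.

The variables $Y_J=\Delta'_J\cdot\tilde\mu_t(x)_J$ are independent and centered. Their total variance is $O(L^{-3})$, because $\tilde V_t$ is block diagonal and positive semidefinite. Jensen's inequality gives $\|Y_J\|_p\le\|\Delta'_J\cdot x_J\|_p=O(\sqrt p\,L^{-2})$. Rosenthal's inequality with $p=10L$ now yields $\|\Delta'\cdot\tilde\mu_t\|_p=O(L^{-1/2})\le1/4$. Therefore
$$\Pr[|\Delta'\cdot\tilde\mu_t(x)|\ge1/2]\le2^{-p}=\nu .$$
Together with (7), this shows that
$$h^*(x)=\operatorname{sign}\big((w-\Delta')\cdot\tilde\mu_t(x)-\theta\big)$$
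has error at most $16\epsilon_1+8\epsilon_0+\nu$.

**Step 4: enumeration.** The vector $w-\Delta'$ lies in the span of $U$ and the coordinates of the heavy blocks. This subspace and the map $\tilde\mu_t$ are determined by the wide blocks of all rounds, the index $t$, and the heavy blocks. There are $2^{\operatorname{polylog}}$ choices of these data within the size bounds above.

Each choice gives a class of halfspaces in $\operatorname{polylog}$ known features. Put an $\epsilon_1$-cover of each class into $\mathcal H$. Some member of $\mathcal H$ then has error at most $17\epsilon_1+8\epsilon_0+\nu\le\epsilon/100$. ∎

### 3.7 Putting everything together

*Proof of Theorem 1.1.* Run the $R$ rounds and construct $\mathcal H$. Give each member weight $1$, and repeat the following steps.

1. Let $h$ be the weighted majority vote of $\mathcal H$. Run $\mathrm{Filter}(F,\epsilon/2)$ on $\psi_f$, where $F$ projects onto the basis states whose label disagrees with $h$.
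2. If the answer is "light", output an LTF closest to $h$ under $\mathcal D$ and stop.
3. Otherwise, measure the state to get a point $x$. Halve the weight of every member that agrees with $h$ at $x$.

When we stop, $h$ has error less than $\epsilon/2$. The output is at least as close to $h$ as $f$ is, so its error is at most $\epsilon$.

In Step 3, $h$ has error at least $\epsilon/4$, and $x$ is drawn from $\mathcal D$ conditioned on $h(x)\ne f(x)$. The weight of the best member is therefore halved with conditional probability at most $1/25$. The total weight is multiplied by at most $3/4$.

Take $T=C(\log|\mathcal H|+L)$ for a large constant $C$. Except with probability $\nu$, the best member is halved at most $T/5$ times in the first $T$ iterations. Completing $T$ iterations would then imply $2^{-T/5}\le|\mathcal H|(3/4)^T$, which is false. So the loop ends after $\operatorname{polylog}$ iterations.

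The whole algorithm makes $\operatorname{polylog}$ calls to $\mathrm{Filter}$, all with $\tau\ge\gamma/4$. Since $1/\gamma=(\sqrt k/\epsilon)\operatorname{polylog}$, Lemma 2.1 gives both bounds. The total failure probability is at most $\nu n\operatorname{polylog}<1/3$. ∎

### 3.8 A matching lower bound

*Proof of Theorem 1.2.* Choose $\ell\ge0$ with $128\epsilon\le2^{-\ell}<256\epsilon$. Then $\ell\le k/2$. Let $d$ be the largest odd number with $d\le k-\ell$, so $d=\Omega(k)$. Let $x'$ and $x''$ be disjoint groups of $d$ and $\ell$ coordinates. For $z\in\{-1,1\}^d$ and $u\in\{-1,1\}^\ell$, define
$$f_{u,z}(x)=\operatorname{sign}\big(z\cdot x'+d(u\cdot x''-\ell)\big).$$
This $k$-sparse LTF equals $\operatorname{sign}(z\cdot x')$ when $x''=u$, and equals $-1$ otherwise. Choose $(u,z)$ uniformly at random.

Let $\iota$ be the influence of a variable on $d$-bit Majority. It satisfies $2/\pi\le d\iota^2\le1$ [OD14]. Given $u$ and the hypothesis $h$, put $\hat z_i=\operatorname{sign}\mathbf E[h(x)x'_i\mid x''=u]$. If $h$ has error at most $\epsilon$, Parseval's identity on the subcube $x''=u$ gives
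$$\iota^2\,d_{\rm Ham}(z,\hat z)\le4\cdot2^\ell\epsilon\le1/32 .$$
So $d_{\rm Ham}(z,\hat z)\le d/16$ on success, and $\mathbf E\,d_{\rm Ham}(z,\hat z)\le3d/8$ overall.

Let $\delta$ be the total variation distance between the learner's outputs on $f_{u,z}$ and $f_{u,z^{(i)}}$, averaged over $u$, $z$ and $i$. Pairing $z$ with $z^{(i)}$ gives Assouad's inequality $\mathbf E\,d_{\rm Ham}(z,\hat z)\ge d(1-\delta)/2$. Hence $\delta\ge1/4$.

Put $q=2^{-\ell}\iota=O(\epsilon/\sqrt k)$. For fixed $(u,z,i)$, the two functions disagree on a $q$ fraction of the points $x$. For fixed $(x,i)$, they disagree at $x$ for a $q$ fraction of the pairs $(u,z)$.

*Non-adaptive queries.* The learner applies $T$ membership oracles in parallel to a fixed state. This includes preparing $T$ quantum examples. The squared distance between the resulting states for two targets is at most four times the weight on query tuples that contain a point of disagreement. Its average is therefore at most $4Tq$. Thus $\delta\le2\sqrt{Tq}$ and $T\ge1/(64q)$.

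*Example oracle.* Take the oracle for $f$ to be the reflection about $|0\rangle+|\psi_f\rangle$. For functions that disagree with probability $q$, these reflections differ by at most $4\sqrt q$ in operator norm [KNW26, Section 5.6]. The hybrid argument gives $\delta\le4T\sqrt q$, so $T\ge1/(16\sqrt q)$.

*Classical examples.* Given $u$, each example carries at most $2^{-\ell}$ bits of information about $z$. Expected Hamming error $3d/8$ requires $\Omega(d)$ bits. Hence $T=\Omega(2^\ell d)=\Omega(k/\epsilon)$. ∎

**Remark 3.10.** Theorem 1.1 does not extend to all product distributions. Let the $x_i\in\{0,1\}$ have mean $1/n$, and let the target be the OR of an unknown set of variables. Each unit vector has mass at least $1/(en)$, so a hypothesis with small constant error reveals most of the set. Adding or removing one variable changes the target on mass at most $1/n$. Assouad's inequality then shows that $\Omega(n)$ quantum examples are necessary.

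## 4 A time-efficient algorithm

In this section $\mathcal D$ is uniform on the cube. Write $\hat f(i)=\mathbf E[f(x)x_i]$ and $\chi=(\hat f(1),\dots,\hat f(n))$.

**Theorem 4.1 ([DDFS14]).** *There is $\delta(\epsilon)=2^{-O(\log^3(1/\epsilon))}$ with the following property. Given a vector within Euclidean distance $\delta(\epsilon)$ of $(\mathbf Ef,\chi)$ for an LTF $f$, a randomized algorithm running in time $\operatorname{poly}(n,1/\delta(\epsilon))$ outputs an LTF of error at most $\epsilon$ with probability at least $0.99$.*

*Proof of Theorem 1.3.* We estimate $(\mathbf Ef,\chi)$ to within $O(\delta)$ from $O(N)$ examples, where $N=C\sqrt n\log(n/\delta)/\delta^2$. Measuring the label of an example in the Hadamard basis yields the state $f$ with probability $1/2$. For large $C$, each step below succeeds with probability at least $0.95$.

**Magnitudes.** Put $\iota_i=|\hat f(i)|=\operatorname{Inf}_i(f)$. By Parseval, $\sum_i\iota_i\le\sqrt n$. A Fourier sample contains $i$ with probability $\iota_i$. The empirical frequencies from $N$ samples therefore satisfy $\mathbf E\|\hat\iota-\iota\|^2\le\sqrt n/N$, so we may assume that $\|\hat\iota-\iota\|\le\delta$.

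Discard the coordinates with $\hat\iota_i<\delta/\sqrt n$. This changes $\hat\iota$ by at most $\delta$. By Chernoff's bound, each remaining $\hat\iota_i$ is within a factor $2$ of $\iota_i$. Group the remaining coordinates by $\lfloor\log_2\hat\iota_i\rfloor$. There are $O(\log(n/\delta))$ groups, and influences within a group differ by a factor of at most $8$.

**Relative signs.** For $i$ and $j$ in one group, measure the commuting Pauli operators $Z_iZ_j$ and $X_iX_j$ on the state $f$. The outcome $(s,-1)$ has probability
$$\Pr[x_ix_j=s\text{ and flipping both bits changes }f]=\tfrac12|\hat f(i)+s\hat f(j)| .$$
To check this identity, condition on $x_ix_j=s$ and merge the two variables. The result is an LTF, and its Fourier coefficient on the merged variable is $\hat f(i)+s\hat f(j)$.

For $s=\operatorname{sign}(\hat f(i)\hat f(j))$, this probability is at least $\delta/(2\sqrt n)$ and at least $9/7$ times the probability for $-s$. So $N$ copies identify the relative sign, except with probability $1/(100n)$. Arrange each group in a path. The edges of these paths split into two matchings, and all pairs of a matching can be measured on the same copies. Thus $2N$ copies give every relative sign within every group.

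**Combining the groups.** For each group we now have a vector with entries $\pm\hat\iota_i$ whose signs are correct up to a common factor. The span $E$ of these vectors is within distance $2\delta$ of $\chi$. Estimate $\chi$ from $N$ classical examples and project the estimate onto $E$. Its expected squared distance from the projection of $\chi$ is at most $\dim E/N$. The same examples estimate $\mathbf Ef$. The total error is $O(\delta)$, and Theorem 4.1 completes the proof. ∎

## 5 Conclusion and open problems

The quantum-example speedup for LTFs does not require rotational symmetry, a zero threshold or any condition on the weights. On the Boolean cube, the optimal speedup in the dimension is quadratic with copies of the example state and quartic with an example oracle, up to polylogarithmic factors. Several questions remain.

1. Can the bounds of Theorem 1.1 be attained in time $\operatorname{poly}(n,1/\epsilon)$, or without the logarithmic factors?
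2. How does the complexity under the $p$-biased distribution pass from $\sqrt n$ at $p=1/2$ to $n$ at $p=1/n$?
3. Do slab states give sublinear bounds for intersections of a few LTFs on the cube?
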